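# The Price of Local Variance Reduction in Federated Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Random Reshuffling (FedRR) saves communication by letting each client pass over its $n$ samples between rounds. Malinovsky & Richtárik (2022) combined it with compression and with zero-sum linear perturbations that remove the variance due to shuffling. Their complexity retains a client drift term of order $1/\sqrt\varepsilon$. We show that such a term is inherent in this kind of variance reduction, even with quadratic losses, i.i.d. samples and arbitrarily many clients. Among stable, basis-free linear local solvers that are invariant under the perturbations, the optimal number of rounds is
$$\tilde\Theta\left(1+\min\left\{\frac{\sigma^2}{\mu^2n\varepsilon},\ \frac{\sqrt\kappa\,\sigma}{\mu n\sqrt\varepsilon},\ \kappa\right\}\right).$$
The lower bound allows unlimited local computation and a different solver in every round. At high accuracy, nonlinear solvers also need $\Omega(\kappa)$ rounds. Plain FedRR needs only $\tilde{\mathcal O}(1+\kappa/n)$ rounds on the same problems. Removing the shuffling variance can therefore cost the entire benefit of local steps.

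## 1 Introduction

Training a model on data held by $M$ clients, with $n$ samples each, amounts to the finite-sum problem
$$\min_{x\in\mathbb R^d}\left[f(x)=\frac1M\sum_{m=1}^M g_m(x)\right],\qquad g_m(x)=\frac1n\sum_{i=1}^n f_{m,i}(x).$$
We take each $f_{m,i}$ to be $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$ and denote the minimizer by $x_*$. The cost of a method is the number of communication rounds needed to reach $\|x_T-x_*\|^2\le\varepsilon$.

**Reshuffling on the clients.** In FedRR (Mishchenko et al., 2021), each client runs one epoch in a random order and the server averages the results. Malinovsky & Richtárik (2022) studied a compressed version, FedCRR. They identified three sources of error: compression, shuffling and client drift. Their method FedCRR-VR removes the first with learned shifts. Sadiev et al. (2022) obtained related results for compressed gradients.

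**Removing the shuffling variance.** The method FedCRR-VR-2 also removes the second source. Following Malinovsky et al. (2021), it adds linear terms that sum to zero on each client, which turns the local epoch into an epoch of SVRG (Johnson & Zhang, 2013). Its complexity still contains the term
$$\frac{\sqrt\kappa\,\Delta'}{\mu\sqrt\varepsilon},\qquad \Delta'=\frac1M\sum_{m=1}^M\|n\nabla g_m(x_*)\|.\tag{1}$$
Its authors name the removal of this term as future work. We ask how much of it a better analysis, or a better variance-reduced local solver, can remove.

**Client drift and lower bounds.** Local methods can have incorrect fixed points (Pathak & Wainwright, 2020), and they trade accuracy for speed (Charles & Konečný, 2021; see also Wang, 2026). Lower bounds are known for local SGD (Karimireddy et al., 2020; Glasgow et al., 2022) and local reshuffling (Yun et al., 2022). Each treats a specific local solver and relies on dissimilar clients or non-quadratic losses. The bounds of Arjevani & Shamir (2015) cover a wide class of methods, for adversarially chosen local functions.

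**Identically distributed data.** The closest earlier results concern a single round. Averaging exact local minimizers leaves a bias that more clients do not reduce (Zhang et al., 2013; Shamir et al., 2014). The same effect appears as inversion bias in distributed Newton methods (Dereziński & Mahoney, 2019). In contrast, local SGD with fresh samples is unbiased on quadratics (Woodworth et al., 2020). We know of no earlier multi-round lower bound on i.i.d. data for a general class of variance-reduced local solvers.

## 2 Contributions

We consider i.i.d. quadratic losses with gradient variance at most $\sigma^2$ at the solution, and a large number of clients. Define
$$\Lambda=1+\min\left\{\frac{\sigma^2}{\mu^2n\varepsilon},\ \frac{\sqrt\kappa\,\sigma}{\mu n\sqrt\varepsilon},\ \kappa\right\}.$$

**A sharp lower bound for linear solvers.** We construct a two-dimensional distribution on which every stable, basis-free, linear variance-reduced solver stalls. This gives $\tilde\Omega(\Lambda)$ rounds, and we prove a matching upper bound.

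**The exact size of the drift term.** On i.i.d. data, $\Delta'$ is typically of order $\sqrt n\,\sigma$. For quadratics we show that it can be replaced in (1) by $\sigma/n$. This makes FedCRR-VR-2 optimal among linear solvers, up to logarithms, when $\frac{\sigma^2}{\mu Ln^2}\le\varepsilon\le\frac{\sigma^2}{\mu L}$.

**Nonlinear solvers and server momentum.** Nonlinear solvers need $\Omega(\kappa)$ rounds once $\varepsilon$ is polynomially small in $n$ and $\kappa$. For a fixed linear solver, server momentum improves $\Lambda$ to $\sqrt\Lambda$ and no further.

**Table 1.** Rounds on i.i.d. quadratics with many clients. A tilde hides logarithmic factors.

| Method | Shuffling variance removed | Rounds | Result |
|---|---|---|---|
| FedRR, FedCRR, FedCRR-VR | no | $\tilde{\mathcal O}(1+\kappa/n)$ | Proposition 1 |
| FedCRR-VR-2 | yes | $\tilde{\mathcal O}\big(1+\frac\kappa n+\frac{\sqrt\kappa\sigma}{\mu n\sqrt\varepsilon}\big)$ | Corollary 1 |
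| Best linear solver | yes | $\tilde\Theta(\Lambda)$ | Corollary 2 |
| Best nonlinear solver, small $\varepsilon$ | yes | $\tilde\Theta(\kappa)$ | Corollary 3 |
| Best fixed linear solver with server momentum | yes | $\tilde\Theta(\sqrt\Lambda)$ | Corollary 4 |

## 3 Preliminaries

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\|x\|_H^2=x^\top Hx$. A hat denotes an average over the $n$ samples of one client. The letter $c$ denotes a positive absolute constant. Constants are not optimized.

### 3.1 Quadratic losses with i.i.d. samples

**Assumption 1.** The losses are $f_{m,i}(x)=\frac12x^\top A_{m,i}x-b_{m,i}^\top x$. The pairs $(A_{m,i},b_{m,i})$ are i.i.d. copies of a pair $(A,b)$, with $A$ symmetric and $\mu I\preceq A\preceq LI$. With
$$H=\mathbb EA,\qquad x_\circ=H^{-1}\mathbb Eb,\qquad \xi=Ax_\circ-b,$$
we have $\mathbb E\|\xi\|^2\le\sigma^2$ and $\|x_0-x_\circ\|\le D$.

The samples are drawn once and reused in all rounds. Note that $\mathbb E\xi=0$ and $\nabla g_m(x)=\hat A_m(x-x_\circ)+\hat\xi_m$.

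### 3.2 Compression and the many-client limit

**Assumption 2.** The compressors are independent across clients and rounds. They satisfy $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$.

> **Algorithm 1** (round $t$, with $h_{0,m}=0$)
> 1. Client $m$ computes a local model $x_{t,m}$ from $x_t$, its data and a private random seed.
> 2. It sends $z_{t,m}=\mathcal C(x_{t,m}-h_{t,m})$ and sets $h_{t+1,m}=h_{t,m}+\alpha z_{t,m}$.
> 3. The server sets $x_{t+1}=(1-\eta_t)x_t+\frac{\eta_t}{M}\sum_m(z_{t,m}+h_{t,m})$, where $\eta_t>0$.

The seeds are i.i.d. across clients and independent of the data. In FedCRR-VR, step 1 is the epoch $x^{i+1}=x^i-\gamma\nabla f_{m,\pi_i}(x^i)$, started at $x_t$, for a random permutation $\pi$. FedCRR is the case $\alpha=0$, $\eta_t=1$, and FedRR also has $\omega=0$. FedCRR-VR-2 uses the epoch
$$x^{i+1}=x^i-\gamma\big(\nabla f_{m,\pi_i}(x^i)-\nabla f_{m,\pi_i}(x_t)+\nabla g_m(x_t)\big).\tag{2}$$
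All results below hold whether the permutation is redrawn in each round or drawn once.

Let $x_{t,m}(x)$ be the local model for the input $x$. Define the mean round map, the limit iterates and their error by
$$\Phi_t(x)=(1-\eta_t)x+\eta_t\,\mathbb E\,x_{t,m}(x),\qquad \bar x_0=x_0,\quad \bar x_{t+1}=\Phi_t(\bar x_t),\qquad e_t=\bar x_t-x_\circ.$$

**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose that $x_{t,m}(x)$ is continuous in $x$ and has norm at most $C_t(\|x\|+\sum_i\|b_{m,i}\|)$ for some constants $C_t$. Then, for each $T$, $x_T-x_*\to e_T$ in probability as $M\to\infty$.

The *communication complexity* of a method is the number of rounds that guarantees $\|e_T\|^2\le\varepsilon$ under Assumption 1. By Fatou's lemma, a lower bound on $\|e_T\|^2$ also bounds $\liminf_M\mathbb E\|x_T-x_*\|^2$.

### 3.3 Variance-reduced local solvers

The update (2) is unchanged if each $f_{m,i}$ is replaced by $f_{m,i}+\langle a_i,\cdot\rangle$ with $\sum_ia_i=0$. This is why the local variance disappears from its rate. Such perturbations can change the sample gradients at $x_t$ in any way that preserves their mean. A solver with this invariance that commutes with translations therefore sees only the Hessians and the mean gradient.

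**Definition 1.** A local solver is *variance reduced* if
$$\eta_t(x_t-x_{t,m})=U_t\big(A_{m,1},\dots,A_{m,n};\nabla g_m(x_t)\big)$$
for measurable maps $U_t$ that are continuous in the last argument. The maps may depend on the seed and on $\mu,L,n,\sigma,D,T$. The solver is *linear* if $U_t(A_1,\dots,A_n;v)=P_t(A_1,\dots,A_n)\,v$ for a matrix $P_t$.

There is a second route to this definition. Suppose a displacement has the form $\sum_iP^{(i)}\nabla f_{m,i}(x_t)$, with matrices determined by the Hessians and the seed. If it vanishes whenever $x_t$ minimizes $g_m$, then all $P^{(i)}$ are equal, and Definition 1 applies.

**Assumption 3.** The following hold for every $t$.

- **(a) No preferred basis.** $U_t(OA_1O^\top,\dots,OA_nO^\top;Ov)=O\,U_t(A_1,\dots,A_n;v)$ for all orthogonal $O$.
- **(b) Bounded step.** $\|U_t(A_1,\dots,A_n;v)\|\le2\|v\|/\mu$.
- **(c) The solution does not repel.** On every instance of Assumption 1 for which $\Phi_t$ fixes $x_\circ$ and is differentiable there, its Jacobian at $x_\circ$ has spectral radius at most $1$.

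We call a solver *stable* if it satisfies (b) and (c). Condition (b) holds for any step that does not increase the distance to the local minimizer. For a linear solver, (c) says that $I-\mathbb E[P_t\hat A]$ has spectral radius at most $1$ for every law of $A$; take $\xi=0$ to see this.

With $\eta_t\le1$, Assumption 3 holds for any number of local gradient steps of size at most $1/L$, for proximal steps, and for exact local minimization. In each case $P_t\hat A$ is symmetric with spectrum in $[0,1]$. Theorem 1 verifies the assumption for FedCRR-VR-2. Multi-epoch SVRG, local momentum and exact line search are covered whenever they are stable.

## 4 Reshuffling with and without Local Variance Reduction

The baseline is a form of the known unbiasedness of local SGD on quadratics (Woodworth et al., 2020). Put $\rho=1-(1-\gamma\mu)^n$.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\gamma\le1/L$ and $\eta_t=\eta\le1$. Then FedCRR-VR satisfies $\|e_T\|\le(1-\eta\rho)^TD$. If also $\gamma\le1/(\mu n)$, then for every $M$ FedRR satisfies
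$$\|x_T-x_*\|_{L^2}\le(1-\gamma\mu)^{nT}D+\frac{3\sigma}{\mu\sqrt{Mn}}.$$

So these methods have no error floor in the limit, and their complexity is $\tilde{\mathcal O}(1+\kappa/n)$. The second variance reduction introduces a floor.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\gamma\le\frac1{2L}$ and $\eta_t=\eta\le1$. Then the solver of FedCRR-VR-2 is linear and variance reduced, it satisfies Assumption 3, and
$$\|e_T\|^2\le\kappa\left(1-\frac{\eta\rho}2\right)^TD^2+4\gamma^2\kappa\sigma^2 .$$

**Corollary 1.** Under Assumptions 1 and 2, the communication complexity of FedCRR-VR-2 is
$$\tilde{\mathcal O}\left(1+\frac\kappa n+\frac{\sqrt\kappa\,\sigma}{\mu n\sqrt\varepsilon}\right).$$

For comparison, the general analysis of Malinovsky & Richtárik (2022) requires $\gamma\le\frac1{8L\sqrt{n\kappa}}$ and gives the term (1).

## 5 Lower Bound for Linear Variance-Reduced Solvers

Our main result shows that no other linear solver avoids the floor.

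**Theorem 2.** Let $1\le T\le\kappa/2400$. There is an instance of Assumption 1 in $\mathbb R^2$ on which every linear variance-reduced solver satisfying Assumption 3 has
$$\|e_T\|^2\ge\min\left\{\frac{D^2}4,\ \frac{c\,\sigma^2}{\mu^2\,nT\,\big(\log(2T)+nT/\kappa\big)}\right\}.\tag{3}$$
If $\omega=0$ and $M\ge\kappa^3(\kappa+n)$, the same bound holds for $\|x_T-x_*\|^2$ with probability at least $3/4$.

The instance has a stiff axis and a flat axis. To outperform gradient descent, a client must take a long step along the flat axis and a short step along the stiff one. It can only estimate these axes from its own Hessians. We correlate the gradient noise with the error of that estimate. As a result, the mean gradient points along the flat axis but is multiplied by exactly the stepsize of the stiff axis.

The proximal step used in FedProx (Li et al., 2020) matches (3) throughout its range.

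**Theorem 3.** Let Assumptions 1 and 2 hold and let $\tau\ge1$. The solver $P=(\hat A+\mu\tau I)^{-1}$ satisfies $\|e_T\|\le \exp(-\frac T{2\tau})D+\|e_\infty\|$, where $e_\infty=\lim_te_t$ and
$$\|e_\infty\|^2\le\frac{2\sigma^2}{\mu^2n\tau}\min\left\{1,\frac\kappa{n\tau}\right\}.$$

**Corollary 2.** Let $\varepsilon<D^2/4$. The optimal communication complexity of linear variance-reduced solvers satisfying Assumption 3 is $\tilde\Theta(\Lambda)$.

For $\varepsilon\le\sigma^2/(\mu Ln^2)$ we have $\Lambda=1+\kappa$. One gradient step per round is then optimal in this class, and FedRR is faster by a factor of $\min\{n,\kappa\}$, up to logarithms.

## 6 Nonlinear Solvers and Server Momentum

A nonlinear solver may clip its step, or adapt it to the size and direction of the gradient. It still has a polynomial floor.

**Theorem 4.** Let $1\le T\le\kappa/2400$. There is an instance of Assumption 1 in $\mathbb R^2$ on which every variance-reduced solver satisfying Assumption 3 has
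$$\|e_T\|^2\ge\min\left\{\frac{D^2}4,\ \frac{c\,\sigma^2}{\mu^2n^3T^4}\right\}.$$

**Corollary 3.** Let $\varepsilon<\min\{D^2/4,\ c\sigma^2/(\mu^2n^3\kappa^4)\}$. The optimal communication complexity of variance-reduced solvers satisfying Assumption 3 is $\tilde\Theta(\kappa)$.

Next, fix one linear solver $P$ and let $\Delta_j=\frac1M\sum_mP_m\nabla g_m(x_j)$. A *momentum server* sets $x_{t+1}=x_t-\sum_{j\le t}\eta_{t,j}\Delta_j$, with real coefficients chosen in advance. Its residual polynomial $Q(r)$ is the value of $x_T$ when $x_0=1$ and $\Delta_j=rx_j$.

We call the server *stable* if $|Q|\le1$ on $[0,1]$ and on the spectrum of $\mathbb E[P\hat A]$, for every law of $A$. The proof of Lemma 1 applies to such servers as well.

**Theorem 5.** For a fixed linear solver satisfying Assumption 3 and a stable momentum server, (3) holds with $T$ replaced by $2T^2$ on the right-hand side, provided $2\le2T^2\le\kappa/2400$.

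**Corollary 4.** Let $\varepsilon<D^2/4$. The optimal communication complexity in the setting of Theorem 5 is $\tilde\Theta(\sqrt\Lambda)$. With a momentum server, FedRR needs $\tilde{\mathcal O}(\sqrt{1+\kappa/n})$ rounds.

## 7 Example

An exact calculation shows why removing one source of error can make a method worse.

**Model.** Take scalar ridge regression with losses $\frac12(ax-a)^2+\frac12x^2$, where $a^2$ is $0$ or $2$ with equal probability. Let $n=2$. Then $x_\circ=\frac12$ and $\mathbb E[A\xi]=-\frac12$.

**Results.** Started at $x_\circ$, a plain epoch over samples $1,2$ moves by
$$-\gamma(\xi_1+\xi_2)+\underbrace{\tfrac{\gamma^2}2A_2(\xi_1+\xi_2)}_{\text{client drift}}+\underbrace{\tfrac{\gamma^2}2A_2(\xi_1-\xi_2)}_{\text{shuffling}} .$$
The last term produces the reshuffling bias studied by Gürbüzbalaban et al. (2021). The two marked terms have means $-\gamma^2/4$ and $+\gamma^2/4$, so they cancel at the server. The epoch (2) deletes the shuffling term and keeps the drift. Its limit error is $-\gamma/(16-18\gamma)$, while that of FedRR is zero.

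For linear solvers the effect requires $\mathbb E[\xi\mid A]\ne0$. Misspecification can cause this. Here the regularizer does.

## 8 Conclusion

On i.i.d. quadratics, the biases due to shuffling and client drift cancel in FedRR. Invariance under zero-sum perturbations destroys this cancellation, and we determined the resulting cost in rounds up to logarithms.

The lower bounds carry over to any class of losses that contains quadratics. The upper bounds are proved only for quadratics and, apart from the second part of Proposition 1, in the many-client limit. We do not know whether nonlinear solvers obey the sharper bound (3).

To remove the term (1) and keep the gain from local steps, a method must leave Definition 1 or Assumption 3. SCAFFOLD (Karimireddy et al., 2020) and DANE (Shamir et al., 2014) lie outside Definition 1 because their clients receive information about the global gradient.

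---

# Supplementary materials

## A Basic Facts

**Fact 1 (uniform law of large numbers).** Consider i.i.d. random continuous maps on a compact subset of $\mathbb R^d$ whose supremum norm is integrable. Almost surely, their averages converge uniformly to their mean, which is continuous.

**Fact 2 (A. Markov).** If $Q$ has degree at most $T$ and $|Q|\le1$ on $[0,1]$, then $|Q'|\le2T^2$ on $[0,1]$.

**Fact 3 (Chebyshev).** For $0<a<1$ there is a polynomial $Q$ of degree $T$ with real roots such that $Q(0)=1$, $|Q|\le1$ on $[0,1]$, and $|Q|\le2\exp(-2T\sqrt a)$ on $[a,1]$.

**Fact 4.** For $0<\gamma\mu\le1$ we have $1/\rho\le1+1/(\gamma\mu n)$. If $N\sim\mathrm{Bin}(n,p)$, then $\mathbb E\frac1{N+1}\le\frac1{np}$.

**Fact 5.** Strong convexity gives $\|x_*-x_\circ\|\le\|\nabla f(x_\circ)\|/\mu$. Hence $\|x_*-x_\circ\|_{L^2}\le\|\xi\|_{L^2}/(\mu\sqrt{Mn})$.

## B General lemmas

### B.1 Proof of Lemma 1

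By Assumption 2, the growth condition and induction on $t$, the second moments of $x_t$, $x_{t,m}$ and $h_{t,m}$ are bounded uniformly in $m$ and $M$. The compression errors of different clients are conditionally independent and centered. Their average therefore has second moment $\mathcal O(1/M)$.

Suppose that $x_t\to\bar x_t$ in probability. Apply Fact 1 to the maps $x_{t,m}(\cdot)$ on a closed ball around $\bar x_t$. The convergence is uniform, so it may be used at the data-dependent point $x_t$. This gives $x_{t+1}\to\Phi_t(\bar x_t)$ in probability. Finally, $x_*\to x_\circ$ by Fact 5. ∎

### B.2 The hard distribution

Fix $\nu\in[4,\kappa/2]$ and set
$$k=\min\left\{n,\ \log\nu+\frac{2\nu n}\kappa\right\},\qquad p=\frac kn,\qquad \ell=\frac{\nu\mu}p .$$
In either case of the minimum,
$$k\ge1,\qquad \ell\le L/2,\qquad (1-p)^n\le1/\nu .\tag{4}$$

Let $\chi\sim\mathrm{Bernoulli}(p)$. Independently, let $\theta$ have density $q(\theta)\propto\exp(-\frac\nu2\sin^2\theta)$ on $\mathbb R/\pi\mathbb Z$. Define
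$$A=\mu I+\ell\chi\,w_\theta w_\theta^\top,\qquad w_\theta=(\sin\theta,\cos\theta)^\top,\qquad u=(1,0)^\top .$$
Then $\mu I\preceq A\preceq LI$. The law of $A$ is invariant under conjugation by $O_-=\mathrm{diag}(1,-1)$, so $H$ is diagonal. Double numerical subscripts denote matrix entries.

For $\beta>0$ put
$$\psi=\Big(1,\ \frac k\mu A_{12}\Big)^\top,\qquad b=\beta H_{11}\psi,\qquad x_0=0 .\tag{5}$$
Since $\mathbb E\psi=u$, we have $x_\circ=\beta u$.

**Lemma 2.** We have $\mu\le H_{11}\le5\mu$ and $\mathbb E\|\xi\|^2\le100\,\beta^2\mu^2k\nu n$. If $x$ is a multiple of $u$ with $\|x\|\le\beta/2$, then
$$\|\hat Ax-\hat b\|_{L^2}\le16\beta\mu\sqrt{k\nu}.\tag{6}$$

*Proof.* On $[-\frac\pi2,\frac\pi2]$ we have $\frac2\pi|\theta|\le|\sin\theta|\le|\theta|$. Since $\nu\ge4$,
$$\mathbb E\sin^2\theta\le\frac{\int_{\mathbb R}\theta^2\exp(-2\nu\theta^2/\pi^2)\,d\theta}{\int_{-\pi/2}^{\pi/2}\exp(-\nu\theta^2/2)\,d\theta}\le\frac{(\pi/2)^3}{0.99\,\nu}\le\frac4\nu .$$
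Using $\ell p=\nu\mu$, we get
$$H_{11}-\mu=\ell p\,\mathbb E\sin^2\theta\le4\mu,\qquad \mathbb E\|(A-H)u\|^2\le\mathbb E\|(A-\mu I)u\|^2=\ell^2p\,\mathbb E\sin^2\theta\le4\ell\mu .$$

The noise is $\xi=\beta\big(A_{11}-H_{11},\,(1-kH_{11}/\mu)A_{12}\big)^\top$. So $\|\xi\|\le5k\beta\|(A-H)u\|$, and
$$\mathbb E\|\xi\|^2\le100k^2\beta^2\ell\mu=100\beta^2\mu^2k\nu n .$$

For (6), write $\hat Ax-\hat b=\hat A(x-x_\circ)+\hat\xi$, where $x-x_\circ$ is a multiple of $u$ of length at most $\frac32\beta$. We have
$$\mathbb E\|\hat Au\|^2\le25\mu^2+4\ell\mu/n\le(25+4\nu)\mu^2\le16\nu\mu^2$$
and $\|\hat\xi\|_{L^2}\le10\beta\mu\sqrt{k\nu}$. The triangle inequality gives (6). ∎

### B.3 The flat gradient receives the stiff stepsize

**Lemma 3.** Let $P=P(A_1,\dots,A_n)$ be a possibly randomized $2\times2$ matrix such that:

- $P(OA_1O^\top,\dots,OA_nO^\top)=OP(A_1,\dots,A_n)O^\top$ for all orthogonal $O$;
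- $\|P\|\le3/\mu$;
- $I-\mathbb E[P\hat A]$ has spectral radius at most $1$ for every law of $A$ allowed by Assumption 1.

Then, on the hard distribution, $\mathbb E[P\hat A]$ is diagonal with entries in $[0,2]$, and
$$\mathbb E[P\hat b]=\beta\delta u\qquad\text{for some }|\delta|\le300/\nu .$$

*Proof.* For $p'\in(0,p]$, let $\mathbb E'$ denote expectation when $\chi\sim\mathrm{Bernoulli}(p')$. The numbers $\ell,\nu,k$ stay fixed.

*Step 1: reflection.* By equivariance and the symmetry of the law, $\mathbb E'P$ and $\mathbb E'[P\hat A]$ commute with $O_-$. Hence
$$\mathbb E'P=\mathrm{diag}(a_1,a_2),\qquad \mathbb E'[P\hat A]=\mathrm{diag}(r_1,r_2).$$
These numbers depend on $p'$. The hypotheses give $|a_i|\le3/\mu$ and $r_i\in[0,2]$.

*Step 2: rotation.* We use the score identity familiar from the Cramér–Rao inequality. Let $O_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}$, so that $O_\varphi w_\theta=w_{\theta+\varphi}$. Conjugating all Hessians by $O_\varphi$ shifts the angles of the samples with $\chi_i=1$ and leaves the other samples unchanged. Equivariance and a change of variables give
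$$O_\varphi\,\mathrm{diag}(a_1,a_2)\,O_\varphi^\top=\mathbb E'\left[P\prod_{i:\chi_i=1}\frac{q(\theta_i-\varphi)}{q(\theta_i)}\right].$$

The density $q$ is smooth and positive on a circle, and $P$ is bounded. We may therefore differentiate under the expectation at $\varphi=0$. The derivative of the product is
$$\nu\sum_i\chi_i\sin\theta_i\cos\theta_i=\frac{\nu n}\ell\hat A_{12}=\frac k\mu\hat A_{12}.$$
Thus
$$\frac k\mu\,\mathbb E'[\hat A_{12}P]=(a_2-a_1)\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{7}$$
Taking $p'=p$ and using (5), we obtain
$$\mathbb E[P\hat\psi]=a_1u+(a_2-a_1)u=a_2u .\tag{8}$$
The flat stepsize $a_1$ has cancelled.

*Step 3: stability bounds $a_2$.* Let $N=\sum_i\chi_i$ and
$$Y=\mu+\frac{\ell N}n=\hat A_{22}+(\hat A_{11}-\mu).$$
Since $r_2=\mathbb E'[P_{21}\hat A_{12}+P_{22}\hat A_{22}]$, we have
$$\mathbb E'[P_{22}Y]=r_2-\mathbb E'[P_{21}\hat A_{12}]+\mathbb E'[P_{22}(\hat A_{11}-\mu)] .$$
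The first term lies in $[0,2]$. By (7), the second has absolute value at most $6/k\le6$. The third has absolute value at most $12$, because $\hat A_{11}-\mu\ge0$ has mean at most $4\mu$. Hence
$$|\mathbb E'[P_{22}Y]|\le20\qquad\text{for all }p'\in(0,p].\tag{9}$$

For $s\ge0$, reweight the law of the samples by $\exp(-sY)$ and normalize. This gives the same family, with
$$p'=\frac{p\exp(-s\ell/n)}{1-p+p\exp(-s\ell/n)}\le p .$$
So (9) implies $|\mathbb E[P_{22}Y\exp(-sY)]|\le20\,\mathbb E\exp(-sY)$. Integrating over $s\in[0,\infty)$ gives
$$|\mathbb EP_{22}|\le20\,\mathbb E\frac1Y .$$

By (4) and Fact 4,
$$\mathbb E\frac1Y\le\frac{\mathbb P(N=0)}\mu+\frac{2n}\ell\,\mathbb E\frac1{N+1}\le\frac1{\mu\nu}+\frac2{\ell p}=\frac3{\mu\nu}.$$
Therefore $|a_2|\le60/(\mu\nu)$ at $p'=p$. By (8) and Lemma 2, the claim holds with $\delta=H_{11}a_2$. ∎

## C Analysis of the upper bounds

The permutation is independent of the data, so the samples of a client remain i.i.d. in the order of processing. We number them in reverse, so that sample $1$ is processed last. Put $B_i=I-\gamma A_i$ and $W=I-\gamma H$.

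### C.1 Proof of Proposition 1

A plain epoch maps $x_\circ+e$ to
$$x_\circ+B_1\cdots B_n\,e-\gamma\sum_{i=1}^nB_1\cdots B_{i-1}\xi_i .$$
Each $\xi_i$ is centered and independent of samples $1,\dots,i-1$. The terms of the sum are therefore centered and orthogonal in $L^2$. Taking means gives $e_{t+1}=((1-\eta)I+\eta W^n)e_t$, which proves the first claim.

For FedRR with $M$ clients, the average of the matrices $B_1\cdots B_n$ always has norm at most $1-\rho$. The average of the noise terms has $L^2$ norm at most $\gamma\sigma\sqrt{n/M}$. By Minkowski's inequality,
$$\|x_T-x_\circ\|_{L^2}\le(1-\rho)^TD+\frac{\gamma\sigma}\rho\sqrt{\frac nM}.$$
If $\gamma\mu n\le1$, then $\rho\ge\gamma\mu n/2$ by Fact 4. Fact 5 completes the proof. ∎

### C.2 Proof of Theorem 1 and Corollary 1

Unrolling (2) gives
$$x_{t,m}=x_t-P\nabla g_m(x_t),\qquad P=\gamma\sum_{j=0}^{n-1}B_1\cdots B_j .$$
This matrix is equivariant and $\|P\|\le1/\mu$. So $\eta P$ satisfies Assumption 3(a) and (b).

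Fix $e=e_t$ and set $\zeta_i=(A_i-H)e+\xi_i$. The local gradient is $He+\hat\zeta$. We have $\mathbb E\zeta=0$, and $A^2\preceq LA$ gives
$$\|\zeta\|_{L^2}\le\sqrt L\|e\|_H+\sigma .$$

Let $K=I-W^n$, so that $\mathbb E[P]H=K$ and $\rho I\preceq K\preceq I$. Let $v_l=\mathbb E[AW^l\zeta]$. By independence, $\mathbb E[B_1\cdots B_j\zeta_i]$ equals $0$ for $i>j$ and $-\gamma W^{i-1}v_{j-i}$ for $i\le j$. Summing the geometric series in $i$ for each $l=j-i$, we obtain
$$e_{t+1}=(I-\eta K)e+\eta Ky,\qquad y=\frac\gamma n\sum_{l=0}^{n-2}K^{-1}(I-W^{n-1-l})H^{-1}v_l .$$

Each matrix $K^{-1}(I-W^{n-1-l})$ commutes with $H$ and lies between $0$ and $I$. Moreover,
$$\|H^{-1}v_l\|_H=\sup_{\|a\|_H=1}\mathbb E\langle Aa,W^l\zeta\rangle\le\sqrt L\,\|\zeta\|_{L^2}.$$
Hence $\|y\|_H\le\gamma L\|e\|_H+\gamma\sqrt L\sigma$. Since $\gamma L\le\frac12$,
$$\|y\|_H^2\le\tfrac12\|e\|_H^2+2\gamma^2L\sigma^2 .$$

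Put $V=HK^{-1}$, and note that $H\succeq\rho V$. Apply convexity of the square to each coordinate in an eigenbasis of $H$:
$$\|e_{t+1}\|_V^2\le\|e\|_V^2-\eta\|e\|_H^2+\eta\|y\|_H^2\le\Big(1-\frac{\eta\rho}2\Big)\|e\|_V^2+2\eta\gamma^2L\sigma^2 .$$

An eigenvalue $\lambda$ of $H$ corresponds to the eigenvalue $1/(\gamma\sum_{j<n}(1-\gamma\lambda)^j)$ of $V$, which is nondecreasing in $\lambda$. Thus $\frac\mu\rho I\preceq V\preceq\frac L\rho I$. Unrolling the recursion and multiplying by $\rho/\mu$ proves the bound. The case $\sigma=0$ gives Assumption 3(c).

For Corollary 1, take $\eta=1$ and $\gamma=\min\{\frac1{2L},\frac{\sqrt\varepsilon}{3\sqrt\kappa\sigma}\}$, and use Fact 4. ∎

### C.3 Proof of Theorem 3

Let $\Gamma=1/(\mu\tau)$ and $G=(I+\Gamma\hat A)^{-1}$, so that $P=\Gamma G$. The matrix $R=\mathbb E[P\hat A]=I-\mathbb EG$ is symmetric, with spectrum in $[\frac1{2\tau},1]$. Therefore
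$$e_T=(I-R)^Te_0+\big(I-(I-R)^T\big)e_\infty,\qquad Re_\infty=-\Gamma\,\mathbb E[G\hat\xi].$$
This gives the first claim. We now bound $X=\langle e_\infty,Re_\infty\rangle$ in two ways.

First, $\mathbb E\hat\xi=0$ and $(I-G)^2\preceq I-G$, so
$$X=\Gamma\,\mathbb E\langle(I-G)e_\infty,\hat\xi\rangle\le\Gamma\sqrt X\,\frac\sigma{\sqrt n}.$$

Second, let $G'=(I+\Gamma\hat A-\frac\Gamma nA_1)^{-1}$. It is independent of sample $1$ and has norm at most $1$. Also $G-G'=-\frac\Gamma nGA_1G'$. By exchangeability, $\mathbb E[G\hat\xi]=\mathbb E[(G-G')\xi_1]$, and so
$$X=\frac{\Gamma^2}n\,\mathbb E\langle A_1Ge_\infty,G'\xi_1\rangle\le\frac{\Gamma^2\sigma}n\sqrt{L\,\mathbb E\langle Ge_\infty,\hat AGe_\infty\rangle}\le\frac{\Gamma^2\sigma}n\sqrt{\frac{LX}\Gamma}.$$
Here we used $A_1^2\preceq LA_1$, exchangeability again, and $\Gamma G\hat AG\preceq I-G$.

Together these give $X\le\frac{\Gamma^2\sigma^2}n\min\{1,\frac{\Gamma L}n\}$. The claim follows from $\|e_\infty\|^2\le2\tau X$. ∎

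## D Analysis of the lower bounds

### D.1 Proof of Theorem 2

Use the hard distribution with
$$\nu=1200T,\qquad \beta^2=\min\left\{D^2,\frac{\sigma^2}{100\mu^2k\nu n}\right\}.$$
It satisfies Assumption 1 by Lemma 2. Lemma 3 applies to each $P_t$. With $R_t=\mathbb E[P_t\hat A]$, it gives
$$\bar x_{t+1}=(I-R_t)\bar x_t+\beta\delta_tu,\qquad \|I-R_t\|\le1,\qquad |\delta_t|\le\frac1{4T}.\tag{10}$$
The matrices $R_t$ are diagonal and $\bar x_0=0$. So for all $t\le T$, the point $\bar x_t$ is a multiple of $u$ with $\|\bar x_t\|\le\beta/4$. Thus $\|e_T\|\ge\frac34\beta$. Since $k\le\log(1200T)+2400nT/\kappa$, the number $\beta^2/4$ is at least the right-hand side of (3), for a suitable $c$.

Now let $\omega=0$ and $M\ge\kappa^3(\kappa+n)$. Define
$$E_t=\frac1M\sum_mP_{t,m}\hat A_m-R_t,\qquad \epsilon_t=\frac1M\sum_mP_{t,m}\nabla g_m(\bar x_t)-\mathbb E[P_{t,1}\nabla g_1(\bar x_t)].$$
Then
$$x_{t+1}-\bar x_{t+1}=(I-R_t-E_t)(x_t-\bar x_t)-\epsilon_t .$$

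Both $E_t$ and $\epsilon_t$ are averages of centered i.i.d. terms. Using $\|P_t\|\le2/\mu$, inequality (6) and Fact 5, we get
$$\mathbb E\|E_t\|\le\frac{3\kappa}{\sqrt M},\qquad \mathbb E\|\epsilon_t\|\le32\beta\sqrt{\frac{k\nu}M},\qquad \mathbb E\|x_*-x_\circ\|\le10\beta\sqrt{\frac{k\nu}M}.$$

Put $F=3\sum_{t<T}\|\epsilon_t\|+\|x_*-x_\circ\|$. Since $k\nu\le n\kappa$ and $T\le\kappa/2400$, we have $\mathbb E\sum_{t<T}\|E_t\|\le\frac1{800}$ and $\mathbb EF\le\frac{106}{2400}\beta$. By Markov's inequality, with probability at least $3/4$ both $\sum_{t<T}\|E_t\|\le1$ and $F\le\beta/4$ hold.

On this event $\prod_t(1+\|E_t\|)\le3$, so $\|x_T-\bar x_T\|\le3\sum_t\|\epsilon_t\|$. Hence $\|x_T-x_*\|\ge\|e_T\|-F\ge\beta/2$. ∎

### D.2 Proof of Theorem 4

We add Gaussian noise, which makes the solver nearly linear on average. Let
$$\nu=1200T,\qquad s=\frac\sigma{2\sqrt n},\qquad \beta=\min\left\{D,\frac s{2^{13}\mu k\nu T}\right\}.$$
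Take the hard distribution, and add an independent $\mathcal N(0,\frac{\sigma^2}4I)$ vector to the linear coefficient of each sample. The symbol $b$ still denotes the vector in (5).

The solution remains $x_\circ=\beta u$. The noise variance is at most $100\beta^2\mu^2k\nu n+\sigma^2/2\le\sigma^2$. At a deterministic point $x$, the local gradient has the form $\hat Ax-\hat b+sZ$, where $Z\sim\mathcal N(0,I_2)$ is independent of the Hessians.

*Linearization.* Fix a round, the Hessians and the seed, and write $U(v)$ for the displacement. Define
$$\bar U(y)=\mathbb E_ZU(y+sZ),\qquad P=\frac1s\,\mathbb E_Z[U(sZ)Z^\top].$$
Assumption 3(a) shows that $P$ is equivariant. With $O=-I$ it also shows that $U$ is odd, so $\bar U(0)=0$. Assumption 3(b) gives $\|U(sZ)\|_{L^2}\le3s/\mu$, and hence $\|P\|\le3/\mu$. We claim that
$$\|\bar U(y)-Py\|\le\frac{8\|y\|^2}{\mu s}\qquad\text{for all }y.\tag{11}$$

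Put $a=y/s$. A Gaussian change of measure gives
$$\bar U(y)-Py=\mathbb E_Z\Big[U(sZ)\Big(\exp\big(\langle Z,a\rangle-\tfrac12\|a\|^2\big)-1-\langle Z,a\rangle\Big)\Big].$$
The scalar factor has second moment $\exp(\|a\|^2)-1-\|a\|^2$. For $\|a\|\le1$ this is at most $\|a\|^4$, and Cauchy–Schwarz gives (11). For $\|a\|>1$,
$$\|\bar U(y)\|+\|Py\|\le\frac{2\|y\|+3s+3\|y\|}\mu\le\frac{8\|y\|^2}{\mu s}.$$

*Stability of $P$.* Take any law of $A$, with independent noise $\xi\sim\mathcal N(0,\frac{\sigma^2}4I)$. The mean round map is $x\mapsto x-\mathbb E\,\bar U(\hat A(x-x_\circ))$. By (11), it fixes $x_\circ$ and has Jacobian $I-\mathbb E[P\hat A]$ there. By Assumption 3(c), $P$ satisfies the last hypothesis of Lemma 3.

*The iterates.* Our instance is invariant under $O_-$, so $\Phi_t$ commutes with $O_-$. Every $\bar x_t$ is therefore a multiple of $u$. The recursion (10) now holds with an additional remainder. As long as $\|\bar x_t\|\le\beta/2$, (6) and (11) bound its norm by
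$$\frac8{\mu s}\cdot256\beta^2\mu^2k\nu\le\frac\beta{4T}.$$
By induction, $\|\bar x_t\|\le\frac{t\beta}{2T}$ for $t\le T$. So $\|e_T\|\ge\beta/2$, and the theorem follows from $k\le n$. ∎

### D.3 Proof of Theorem 5

Take $\nu=2400T^2$ and choose $\beta$ as in Section D.1. By Lemma 3, the mean displacement at the point $yu$ is $(ry-\beta\delta)u$. Here $r\in[0,2]$ is an eigenvalue of $\mathbb E[P\hat A]$, and $|\delta|\le\frac1{8T^2}$. Starting from $0$, the server therefore reaches
$$\bar x_T=\beta\delta\,\frac{1-Q(r)}r\,u .$$
The quotient is a polynomial, because $Q(0)=1$. For $r\le1$, its absolute value is at most $2T^2$ by Fact 2. For $r>1$, it is at most $2$ by stability. Hence $\|\bar x_T\|\le\beta/4$, and we conclude as in Section D.1. ∎

### D.4 Proof of Corollaries 2, 3 and 4

Let $S=\sigma^2/(\mu^2n\varepsilon)$, so that $\Lambda=1+\min\{S,\sqrt{S\kappa/n},\kappa\}$.

*Lower bounds.* Since $\varepsilon<D^2/4$, at least one round is needed. If $T\le\kappa/2400$ rounds suffice for a linear solver, then (3) gives
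$$T\log(2T)+\frac{nT^2}\kappa\ge cS .$$
So $T=\Omega(\min\{S/\log\kappa,\sqrt{S\kappa/n}\})$. This proves the lower bound in Corollary 2. Replacing $T$ by $2T^2$ proves it in Corollary 4. Under the hypothesis of Corollary 3, Theorem 4 excludes every $T\le\kappa/2400$.

*Upper bounds.* The solver $P=I/L$ has $e_\infty=0$ and needs $\tilde{\mathcal O}(\kappa)$ rounds. The solver of Theorem 3 with $\tau=1+32\min\{S,\sqrt{S\kappa/n}\}$ has $\|e_\infty\|^2\le\varepsilon/16$ and needs $\tilde{\mathcal O}(\tau)$ rounds. This completes Corollaries 2 and 3.

For these two solvers, and for FedRR with $\gamma=\frac1{2L}$, the mean displacement is $R(e-e_\infty)$ with $R$ symmetric. Its spectrum lies in $[a,1]$, where $a$ is $\frac1{2\kappa}$, $\frac1{2\tau}$ and $\rho$, respectively. For FedRR, $e_\infty=0$.

Take $Q$ from Fact 3 and use the reciprocals of its roots as server stepsizes. This server is stable, and
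$$\|e_T\|=\|Q(R)e_0+(I-Q(R))e_\infty\|\le2\exp(-2T\sqrt a)\,D+2\|e_\infty\| .$$
Thus $\tilde{\mathcal O}(a^{-1/2})$ rounds suffice, which completes Corollary 4. ∎
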